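\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\one}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\cale}{{\mathcal E}}
\newcommand{\calp}{{\mathcal P}}
\newcommand{\calq}{{\mathcal Q}}
\newcommand{\calv}{{\mathcal V}}
\newcommand{\calw}{{\mathcal W}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{On recovering the coefficient law of a\\ random coefficient INAR(1) process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how accurately the law of the coefficient of a random
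coefficient INAR(1) process can be recovered in Wasserstein distance from one path of length $n$.
The innovation law is unknown, and is assumed only to charge zero and to have a finite moment of
some positive order. In a contamination neighborhood of any coefficient law, except the point masses at
$0$ and $1$, the minimax risk is given by one explicit series, and a single estimator attains it.
For innovation tails of order $t^{-\alpha}$ the rate is $n^{-1/2}$ if $\alpha<1/2$ and
$n^{-1/(2\alpha+1)}$ if $\alpha>1/2$. For Poisson innovations and a neighborhood of a beta law it is
$\log\log\log n/\log n$. If the innovation may depend on the coefficient, and its probabilities are of
order $(1+z)^{-1-\alpha}$, the optimal exponent is $1/\max\{3,2\alpha+1\}$.
\end{abstract}
\noindent{\em MSC2020:} 62M10, 62G05, 62C20, 60J80, 60K37.\\
{\em Keywords:} INAR models, binomial thinning, branching processes, random environment,
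heavy tails, deconvolution, minimax rates.

\section{Introduction}
\label{intro}

The subject of this paper is the first-order random coefficient integer-valued autoregression,
or RCINAR(1), of Zheng, Basawa, and Datta \cite{zbd}. What distinguishes this model from the
ordinary INAR(1) is that its coefficient has a distribution. We ask how well this distribution can be
learned from the counts.

Let $(\phi_t)$ be i.i.d. random variables with a law $\nu$ on $[0,1]$, and let $(Z_t)$ be
i.i.d. with a law $G$ on $\zz_+=\{0,1,\ldots\}$. The two sequences are independent unless
we say otherwise. Following Steutel and van Harn \cite{svh}, we write $x\circ m$ for a binomial random variable
with $m$ trials and success probability $x$. The process is defined by
\begin{equation}
\label{model}
X_0=0,\qquad X_t=\phi_t\circ X_{t-1}+Z_t,\qquad t\in\nn,
\end{equation}
with fresh trials at every step. Thus each individual present at time $t-1$ survives
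with probability $\phi_t$, and $Z_t$ immigrants join the survivors. This is a branching process with
immigration in a random environment. Only $X_0,\ldots,X_n$ are observed, so the observer sees neither
the environment nor the division of $X_t$ into survivors and immigrants.

The inference developed in \cite{zbd} concerns finitely many parameters, such as $E[\phi_1]$, and requires
innovations with finite variance. Roitershtein and Zhong \cite{rz} complemented it with a probabilistic
study of the heavy-tailed case. They showed that the stationary law inherits regular variation from
$G$, and they found limit laws for maxima and partial sums. Related results for more general
branching processes are in \cite{bk,bkp}. The coefficient law leaves little trace in the heavy-tail asymptotics
of \cite{rz}: it enters the stationary tail through a single moment, and it is absent from the limit law
of the maximum. We show that the large values of the process nevertheless govern the recovery of the
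whole of $\nu$. Theorem~\ref{main} gives the minimax rate by one formula, which covers
light, heavy, and irregular tails alike.

Several neighboring problems have been studied. For a deterministic coefficient, Drost, van den Akker,
and Werker \cite{daw} estimated the coefficient and $G$ efficiently, and estimation of the offspring mean
under regularly varying immigration is treated in \cite{bbkpp}. The closest work on
estimating a random environment is that of Diel and Lerasle \cite{dl}, continued in \cite{hlm}.
They obtain upper bounds for the branching process attached to a random walk in random environment,
which has geometric offspring and exactly one immigrant per generation.

If the survivors were observed, our problem would resemble the estimation of a binomial mixture.
For a common number of trials, Wasserstein rates for that problem are given in
\cite{tkv,vkvk,mmrs,liu}. Smooth mixing densities and unequal numbers of trials are considered in
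\cite{lbk,lk}. We use the Chebyshev moment inequality of Musco, Musco, Rosenblatt, and Singh
\cite{mmrs}. The idea of reading higher moments off longer records is also used by Liu \cite{liu},
in a setting where the experimenter chooses the numbers of trials.

The main new difficulty in \eqref{model} is the additive term. Its law is unknown, it may have
infinite mean, and its characteristic function may vanish. Proposition~\ref{kernel} shows that it can
still be removed exactly, at a cost of the same form as the cost of undoing the thinning.
As a result, hiding the innovations from the observer does not change the rate. Theorem~\ref{depend} shows that, for
power tails of index below one, this conclusion does depend on the independence of $\phi_t$ and $Z_t$.

\section{Statement of results}
\label{results}

After fixing the assumption and the loss, we state the general rate in Theorem~\ref{main} and evaluate
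it in Corollary~\ref{rates}. We then state the analytic fact behind the upper bound, and finally treat
dependent coefficients. The proofs are in Section~\ref{proofs}, apart from two computations which are
placed in the Appendix. We write $a_n\asymp b_n$ if $a_n/b_n$ is eventually bounded away from $0$ and $\infty$.

\paragraph{The assumption and the loss.}
We abbreviate $G(\{z\})$ to $G(z)$.
\begin{assume}
\label{assume}
(A1) $G(0)>0$. \quad (A2) $E[Z_1^\beta]<\infty$ for some $\beta>0$.
\end{assume}
Condition (A1) is also imposed in \cite{daw}, and (A2) is the weaker of the two hypotheses on the innovations in \cite{rz}.
Let $\calp$ be the set of probability measures on $[0,1]$, with the Wasserstein distance
\[
W(\mu,\mu')=\int_0^1\bigl|\mu([0,x])-\mu'([0,x])\bigr|\,dx.
\]
We write $E_\mu$ for the expectation when the coefficient law is $\mu$, suppressing $G$.
An estimator is a $\calp$-valued function of the observations. We consider a local and a global
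class of coefficient laws:
\[
\calv_\veps(\nu)=\bigl\{(1-\veps)\nu+\veps\mu:\ \mu\in\calp\bigr\},\qquad
\calw_\veps=\Bigl\{\mu\in\calp:\ \veps\le\int x\,\mu(dx)\le1-\veps\Bigr\}.
\]

\paragraph{The minimax rate.}
For real $k>0$ and $m\in\zz_+$ put $w_k(m)=e^{-k^2/m}\one{m\ge k}$, with $w_k(0)=0$. This is non-decreasing in $m$ and
non-increasing in $k$. Let $\tau$ be independent of the process, with $P(\tau=t)=2^{-t}$ for $t\ge1$.
Define
\begin{equation}
\label{rate}
\Lambda(k)=E_\nu\bigl[w_k(X_\tau)\bigr],\qquad
r_n(\nu)=\Bigl(\sum_{k=1}^\infty\frac{1}{k^2\,(k+n\Lambda(k))}\Bigr)^{1/2}.
\end{equation}

\begin{theorem}
\label{main}
There is one sequence of estimators $\wh\nu_n=\wh\nu_n(X_0,\ldots,X_n)$, not depending on $G$, $\nu$, or
$\veps$, with the following property. Let Assumption~\ref{assume} hold, let
$\nu\in\calp\setminus\{\delta_0,\delta_1\}$, and let $\veps\in(0,1)$. Then there are constants
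$c,C>0$, depending on $(G,\nu,\veps)$, such that for all $n\in\nn$:
\begin{itemize}
\item[(a)] $\displaystyle\sup_{\mu\in\calv_\veps(\nu)}E_\mu\bigl[W(\wh\nu_n,\mu)\bigr]\le C\,r_n(\nu)$.
\item[(b)] $\displaystyle\sup_{\mu\in\calv_\veps(\nu)}E_\mu\bigl[W(\widetilde\nu_n,\mu)\bigr]\ge c\,r_n(\nu)$
for every estimator $\widetilde\nu_n$, even one that knows $(G,\nu,\veps)$ and also observes $Z_1,\ldots,Z_n$.
\item[(c)] If $\veps<1/2$, then (a) and (b) remain true with $\calw_\veps$ in place of
$\calv_\veps(\nu)$ and $r_n(\delta_{1/2})$ in place of $r_n(\nu)$.
\end{itemize}
\end{theorem}

The intuition is as follows. A transition from state $m$ measures $\phi_t$ with an error of
order $m^{-1/2}$, and its law depends on only $m$ moments of $\nu$. It is therefore worth about
$w_k(m)$ direct observations of a polynomial of degree $k$ in $\phi_t$, and $n\Lambda(k)$ is the effective sample
size at that degree. The time $\tau$ appears because a contamination may put mass at $\phi_t=0$,
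which restarts the process at geometric times.

By monotone convergence, $r_n(\nu)\asymp n^{-1/2}$ if and only if
$\sum_k 1/(k^2\Lambda(k))<\infty$. The standard families of innovations give the following rates.

\begin{corollary}
\label{rates}
Let Assumption~\ref{assume} hold, let $\nu\in\calp\setminus\{\delta_0,\delta_1\}$, and write $r_n=r_n(\nu)$.
\begin{itemize}
\item[(a)] Suppose $P(Z_1>t)\asymp1/h(t)$, where $h$ is regularly varying with index $\alpha>0$.
If $\alpha<1/2$, then $r_n\asymp n^{-1/2}$. If $\alpha>1/2$, then $r_n\asymp1/K_n$, where
$K_nh(K_n^2)\sim n$. For $h(t)=t^\alpha$,
\[
r_n\asymp
\begin{cases}
n^{-1/2},&\alpha<1/2,\\
(n^{-1}\log n)^{1/2},&\alpha=1/2,\\
n^{-1/(2\alpha+1)},&\alpha>1/2.
\end{cases}
\]
\item[(b)] If $-\log P(Z_1>t)\asymp t^s$ with $s\in(0,1]$, then $r_n\asymp(\log n)^{-(1+s)/(2s)}$.
\item[(c)] Let $G$ be Poisson with a positive mean. If $1$ is not in the support of $\nu$, then
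$r_n\asymp\log\log n/\log n$. If $\nu([1-u,1])\asymp u^b$ as $u\downarrow0$ for some $b>0$, as is the case for beta laws,
then $r_n\asymp\log\log\log n/\log n$.
\item[(d)] If $G\ne\delta_0$ has bounded support and $1$ is not in the support of $\nu$, then
$r_n\asymp(\log n)^{-1/2}$.
\end{itemize}
\end{corollary}

For $\alpha<1/2$ the counts thus give the same rate as a direct observation of $\phi_1,\ldots,\phi_n$.
The exponents in (a) are those of Wasserstein deconvolution with ordinary smooth errors \cite{dfm},
the tail index playing the role of the degree of ill-posedness. Parts (b)--(d) show that with light tails no
polynomial rate is possible over these classes, however small the neighborhood.

\paragraph{Removing the innovation.}
Let $T_k$ be the Chebyshev polynomial, $T_k(\cos\theta)=\cos k\theta$. The next statement needs no
moments of $G$ and no condition on the zeros of its generating function other than $G(0)>0$.

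\begin{proposition}
\label{kernel}
Let $G(0)>0$. There is $C=C(G)$ such that for all integers $1\le k\le m$ one can find
$g:\zz_+\to\rr$ with $\sup|g|\le Ce^{Ck^2/m}$ and
\[
E\bigl[g(x\circ m+Z_1)\bigr]=T_k(1-2x)\qquad\mbox{for all }x\in[0,1].
\]
\end{proposition}

\paragraph{Innovations that depend on the coefficient.}
In the theory of branching processes it is common to let the immigration depend on the environment.
Suppose that the pairs $(\phi_t,Z_t)$ in \eqref{model} are i.i.d. with a joint law $Q$, the thinnings
being binomial given these pairs. Let $\nu_Q$ be the first marginal of $Q$, and let $\calq_\veps$ be the set of all $Q$
with second marginal $G$ and $\nu_Q\in\calw_\veps$.

\begin{theorem}
\label{depend}
Let $\alpha>0$ and $\veps\in(0,1/2)$. Suppose that $(1+z)^{1+\alpha}G(z)$ is bounded away from $0$ and
$\infty$ on $\zz_+$. Then
\[
\inf_{\widetilde\nu_n}\ \sup_{Q\in\calq_\veps}E_Q\bigl[W(\widetilde\nu_n,\nu_Q)\bigr]
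=n^{-1/\max\{3,\,2\alpha+1\}+o(1)},
\]
where the infimum is over the estimators based on $X_0,\ldots,X_n$, which may depend on $G$.
\end{theorem}

Comparing with Corollary~\ref{rates}(a), we see that dependence changes the exponent exactly when $\alpha<1$.
In this theorem we determine only the exponent.

\section{Proof of the main results}
\label{proofs}

We first prove Proposition~\ref{kernel}, then Theorem~\ref{main} in three steps, and finally
Theorem~\ref{depend}. The letters $c,C$ denote positive constants which may change from line to line and never depend on
$n$, $k$, or $m$. The classical inequalities of Bernstein, Chebyshev, Jackson, and Markov from approximation
theory are used freely; see \cite{devore}.

\subsection{Proof of Proposition~\ref{kernel}}
\label{proof-kernel}

Fix integers $1\le k\le m$. The $i$-th factorial moment of $x\circ m$ is $m(m-1)\cdots(m-i+1)x^i$. Hence
there is a polynomial $q$ of degree $k$ such that
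\begin{equation}
\label{q}
E[q(x\circ m)]=T_k(1-2x),\qquad x\in[0,1].
\end{equation}
Let $\|q\|$ be the maximum of $|q|$ on the real interval $[0,m]$.

\begin{lemma}
\label{bern}
$\|q\|\le Ce^{Ck^2/m}$ with an absolute constant $C$.
\end{lemma}

This is essentially known, and a proof is given in the Appendix. We now split $q$ into a part with low
frequencies only and a part concentrated near the endpoints $0$ and $m$. For $0\le j\le m$ put $d_j=\min\{j,m-j\}$.

\begin{lemma}
\label{split}
There is an absolute constant $\kappa\ge1$ with the following property. Let $L\in\nn$, $\eta=1/(4L)$, and
$H=e^{\kappa Lk^2/m}$. Then there is a real function $f(y)=\int_{-\eta}^\eta F(t)e^{ity}dt$ such that
\[
\|f\|_\infty\le C_LH,\qquad \|F\|_1\le C_LHk\log(2+m),
\]
\[
|q(j)-f(j)|\le C_LH\exp\bigl(-\tfrac12(\eta d_j)^{2/3}\bigr),\qquad 0\le j\le m.
\]
Here $C_L$ depends only on $L$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{split}]
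Following Ingham \cite{ingham}, let
\[
\Theta_0(y)=\prod_{j\ge1}\Bigl(\frac{\sin a_jy}{a_jy}\Bigr)^2,\qquad a_j=\frac{j^{-5/4}}{10}.
\]
Since $2\sum a_j\le1$, this is the characteristic function of a random variable with values in $[-1,1]$.
In particular $\Theta_0(y)\ge1-|y|$. Counting the factors with $a_j|y|\ge e$ gives
\[
0\le\Theta_0(y)\le\exp\bigl(-2\lfloor(|y|/(10e))^{4/5}\rfloor\bigr)\le C_0e^{-|y|^{2/3}}
\]
with an absolute constant $C_0$.

Put $N=\lceil k^2/(\eta m)\rceil$. By Bernoulli's inequality, $\Theta_0(\eta y/N)^N\ge3/4$ for $|y|\le1$, so
the integral of this function exceeds one. Normalize it to a probability density $\Theta$. The Fourier transform of $\Theta$
vanishes outside $[-\eta,\eta]$. With $\omega(d)=N(\eta d/N)^{2/3}\ge(\eta d)^{2/3}$, we have
\begin{equation}
\label{theta}
\Theta(y)\le C_0^Ne^{-\omega(|y|)},\qquad \int_d^\infty\Theta(y)\,dy\le C_LC_0^Ne^{-\omega(d)/2}\quad(d\ge0).
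\end{equation}
Let $\chi(y)=\int_0^m\Theta(y-u)\,du\in[0,1]$ and $f=q\chi$. Multiplication by a polynomial does not enlarge the
support of a Fourier transform, so $f$ has the required form. Since
$1-\chi(j)\le2\int_{d_j}^\infty\Theta$, we have
\begin{equation}
\label{edge}
|q(j)-f(j)|\le C_LC_0^N\|q\|\exp\bigl(-\tfrac12(\eta d_j)^{2/3}\bigr).
\end{equation}

Now let $y$ be at distance $d>0$ from $[0,m]$. Chebyshev's extremal inequality gives
\[
|q(y)|\le\|q\|\,T_k(1+2d/m)\le\|q\|e^{2k\sqrt{d/m}}\le\|q\|e^{2N\sqrt{\eta d/N}}\le\|q\|e^{CN+\omega(d)/4},
\]
where the last step uses $2\sqrt u\le C+u^{2/3}/4$ with an absolute $C$. By Markov's inequality,
$|q'|\le2k^2\|q\|/m\le2k\|q\|$ on $[0,m]$, so the same bound holds for $|q'(y)|/(2k)$.
Since $\chi(y)\le\int_d^\infty\Theta$ and $\chi'(y)=\Theta(y)-\Theta(y-m)$, \eqref{theta} yields
\[
|f(y)|+k^{-1}|f'(y)|\le C_Le^{CN}\|q\|\exp\bigl(-\tfrac14(\eta d)^{2/3}\bigr).
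\]
On $[0,m]$ we have $|f|\le\|q\|$. Also $\int_0^m|f'|\le(2k+2)\|q\|$, because $q$ has at most $k$ monotone
pieces and $\|\chi'\|_1\le2$.

Finally, $N\le1+4Lk^2/m$. By Lemma~\ref{bern}, we can choose an absolute $\kappa$ such that all the factors
$C_0^N\|q\|$ and $e^{CN}\|q\|$ above are at most $CH$. Then \eqref{edge} is the last claim of the lemma, and
\[
\|f\|_\infty\le C_LH,\qquad\|f\|_1\le C_LHm,\qquad\|f'\|_1\le C_LHk.
\]
Thus $|F(t)|\le C_LH\min\{m,k/|t|\}$, and integration over $[-\eta,\eta]$ gives the bound on $\|F\|_1$.
\end{proof}

The endpoint part is handled by a two-sided version of the classical $e^{C\sqrt j}$ bound
for the Taylor coefficients of a function in the Nevanlinna class (cf. \cite{duren}).

\begin{lemma}
\label{nevan}
Let $G(0)\ge p>0$. There is $C_p$, depending only on $p$, such that every real sequence $b$ supported on
$\{0,\ldots,m\}$ satisfies
\[
|b_j|\le C_p\exp\bigl(C_p\sqrt{d_j}\bigr)\,\|b*G\|_{\ell^2},\qquad0\le j\le m.
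\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{nevan}]
Let $B$ and $\Gamma$ be the generating functions of $b\ne0$ and $G$. On the unit circle
$\log(1/|\Gamma|)$ is non-negative, and by Jensen's inequality for bounded analytic functions its mean is at
most $\log(1/p)$. Let $|s|=r<1$. The Poisson measure $\pi_s$ has density at most $2/(1-r)$ with respect to
the uniform law on the circle. Hence, by subharmonicity, concavity of the logarithm, and Parseval's identity,
\begin{align*}
\log|B(s)|&\le\int\log|B\Gamma|\,d\pi_s+\int\log\frac1{|\Gamma|}\,d\pi_s\\
&\le\frac12\log\Bigl(\frac{2\|b*G\|_{\ell^2}^2}{1-r}\Bigr)+\frac{2\log(1/p)}{1-r}.
\end{align*}
Take $1-r=1/(2+\sqrt j)$, so that $r^{-j}\le e^{2\sqrt j}$. Cauchy's estimate gives the claim with $j$
in place of $d_j$. Reversing the order of $b_0,\ldots,b_m$ does not change $|B|$ on the circle, and so does not
change $\|b*G\|_{\ell^2}$. This gives the claim with $m-j$ as well.
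\end{proof}

We now construct $g$. Suppose that
\begin{equation}
\label{admiss}
G(0)\ge p>0\qquad\mbox{and}\qquad G([0,L])\ge9/10.
\end{equation}
Let $\gamma$ be the characteristic function of $G$. For $|t|\le\eta$ we have
$|1-\gamma(t)|\le\eta L+1/5<1/2$. Put
\[
v^G(y)=\int_{-\eta}^\eta\frac{F(t)}{\gamma(t)}\,e^{ity}\,dt,\qquad
(A\varphi)(y)=\sum_zG(z)\varphi(y+z).
\]
Then $Av^G=f$ and $v^G=\sum_{i\ge0}(I-A)^if$. A bounded function $\varphi$ with frequencies in $[-\eta,\eta]$
satisfies Bernstein's inequality $\|\varphi'\|_\infty\le\eta\|\varphi\|_\infty$, and therefore
$\|(I-A)\varphi\|_\infty\le(\eta L+1/5)\|\varphi\|_\infty$. It follows that $\|v^G\|_\infty\le2\|f\|_\infty$.

By Lemmas~\ref{split} and~\ref{nevan}, and since $2/3>1/2$, the functional
$b*G\mapsto\sum_{j=0}^m(q(j)-f(j))b_j$ is well defined on a subspace of $\ell^2(\zz_+)$ and has norm at most
$C_{L,p}H$. Its Riesz representative $u^G$ is the solution of least $\ell^2$ norm of the system
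\[
(Au)(j)=q(j)-f(j),\qquad0\le j\le m.
\]
Define $g^G_{k,m}=v^G+u^G$, suppressing $L$. Then
\begin{equation}
\label{gprop}
Ag^G_{k,m}=q\ \mbox{ on }\{0,\ldots,m\},\qquad\|v^G\|_\infty+\|u^G\|_{\ell^2}\le C_{L,p}H.
\end{equation}
Every $G$ with $G(0)>0$ satisfies \eqref{admiss} for some $p$ and $L$. So \eqref{q} and \eqref{gprop}
prove Proposition~\ref{kernel}.\qed

\subsection{Proof of Theorem~\ref{main}: an upper bound}
\label{proof-upper}

Sorting the individuals by age shows that, in distribution,
\begin{equation}
\label{ages}
X_t=\sum_{j=0}^{t-1}\xi_j,\qquad\xi_j=(\phi_1\cdots\phi_j)\circ Z_j,
\end{equation}
where the $\xi_j$ are conditionally independent given $(\phi_i)_{i\ge1}$ and $(Z_i)_{i\ge0}$.
Write $\preceq$ for the stochastic order. If $\rho\preceq\mu$, the processes with coefficient laws $\rho$
and $\mu$ can be coupled so that the first never exceeds the second.

Let $\calp_0$ be the set of $\rho\in\calp$ with an atom at zero. If the coefficient law is $\rho\in\calp_0$,
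the series $X^\rho=\sum_{j\ge0}\xi_j$ has finitely many non-zero terms. Put
$\Lambda^\rho(k)=E[w_k(X^\rho)]$, and define $r_n^\rho$ as in \eqref{rate} with $\Lambda^\rho$ in place of $\Lambda$.
Then $(r_n^\rho)^2\ge1/(n+1)$. Keeping only the multiples of $d\in\nn$ in the series, we see that
\begin{equation}
\label{scale}
\sum_{k\ge1}\frac1{k^2\bigl(k+nd^{-1}\Lambda^\rho(dk)\bigr)}\le d^3(r_n^\rho)^2.
\end{equation}

\paragraph{The estimator.}
Let $n\ge3$ and $\ell=\lfloor n/3\rfloor$; for smaller $n$ any choice will do. Let $U\ge1$ be the number of
$t\in[1,\ell]$ with $X_{t-1}=0$, and let $\wh G$ be the empirical law of the corresponding values $X_t$.
Let $S=\inf\{t\ge\ell:X_t=0\}$. If $S>2\ell$ or $\wh G(0)=0$, set $\wh\nu_n=\delta_0$.

Otherwise put $X'_t=X_{S+t}$ for $0\le t\le\ell$. Let $\wh L$ be the least $L\in\nn$ with
$\wh G([0,L])\ge19/20$, and let $D=\lceil(2\kappa\wh L)^{1/2}\rceil$. Construct $g^{\wh G}_{k,m}$ with $L=\wh L$, and set
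\[
N_k=\sum_{t=1}^\ell w_{Dk}(X'_{t-1}),\qquad
\bar c_k=\frac1{N_k}\sum_{t=1}^\ell w_{Dk}(X'_{t-1})\,g^{\wh G}_{k,X'_{t-1}}(X'_t).
\]
Terms of weight zero are omitted. Let $K$ be the largest integer $k\in[1,\sqrt n]$ with $N_k\ge k$, or zero if there is none.
For $k\le K$, let $\wh c_k$ be the point of $[-1,1]$ nearest to $\bar c_k$. With
$c_k(\mu)=\int T_k(1-2x)\,\mu(dx)$, let $\wh\nu_n$ be a minimizer over the compact set $\calp$ of
\[
\mu\longmapsto\sum_{k=1}^Kk^{-2}\bigl(c_k(\mu)-\wh c_k\bigr)^2.
\]

\begin{proposition}
\label{upper}
Let Assumption~\ref{assume} hold, $\rho\in\calp_0$, and $\vartheta\in(0,1)$. There is $C=C(G,\rho,\vartheta)$ such that
$E_\mu[W(\wh\nu_n,\mu)^2]\le C(r_n^\rho)^2$ for all $n$ and all $\mu\succeq\rho$ with mean at most $\vartheta$.
\end{proposition}

Until the end of this subsection the coefficient law is such a $\mu$, and the constants do not depend on $\mu$.
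We need three elementary lemmas.

\begin{lemma}
\label{zeros}
We have $\sup_tE[\log^2(2+X_t)]\le C$. Moreover, there is $c_0>0$ such that, in any given $\ell$ consecutive
times, the process visits zero at least $c_0\ell$ times with probability at least $1-C/\ell$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{zeros}]
We may assume $\beta\le1$. Jensen's inequality, applied given $Z_j$, yields
$P(\xi_j\ne0)\le E[\xi_j^\beta]\le E[Z_1^\beta]\vartheta^{\beta j}$. So $\sup_tE[X_t^\beta]\le C$, which
proves the first claim.

Choose $J$ with $E[Z_1^\beta]\sum_{j\ge J}\vartheta^{\beta j}\le1/2$. Since $(\xi_j)_{j\ge J}$ is independent
of $Z_0,\ldots,Z_{J-1}$, we have $P(X_t=0)\ge G(0)^J/2$ for all $t$. By the Markov property and \eqref{ages},
\[
\operatorname{Cov}\bigl(\one{X_s=0},\one{X_{s+j}=0}\bigr)=P(X_s=0)\bigl(P(X_j=0)-P(X_{s+j}=0)\bigr)\le C\vartheta^{\beta j}.
\]
The number of visits thus has variance at most $C\ell$, and Chebyshev's inequality applies.
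\end{proof}

\begin{lemma}
\label{occup}
Let $w:\zz_+\to[0,1]$ be non-decreasing, with $\lambda:=\ell E[w(X^\rho)]>0$. Then
$P\bigl(\sum_{t=0}^{\ell-1}w(X_t)<\lambda/4\bigr)\le C/\lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{occup}]
By the monotone coupling we may assume $\mu=\rho$. Let $p=\rho(\{0\})$, and let $M$ be the mean of the sum.
By \eqref{ages}, $E[w(X_t)]\ge E[w(X^\rho)]-(1-p)^t$, so $M\ge\lambda-1/p$.

Let $R$ be the event that $\phi_u=0$ for some $u\in(s,s+j]$. The variable $w(X_{s+j})\mathbf 1_R$ is independent of $X_s$.
Hence $\operatorname{Cov}(w(X_s),w(X_{s+j}))\le(1-p)^jE[w(X_s)]$, and the variance of the sum is at most $2M/p$.
If $\lambda\ge2/p$, then $M\ge\lambda/2$, and Chebyshev's inequality gives the bound $16/(p\lambda)$.
For smaller $\lambda$ this bound is trivial.
\end{proof}

\begin{lemma}
\label{peel}
Let $(M_t)_{t\le\ell}$ be a martingale in a Hilbert space, with $M_0=0$. Suppose that the conditional second moment of
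its $t$-th increment is at most $e_t$, where $(e_t)$ is predictable, and put $N=\sum_{t=1}^\ell e_t$. Then
$E[\|M_\ell\|^2/N^2;\,N\ge a]\le4/a$ for all $a>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{peel}]
On $\{2^ia\le N<2^{i+1}a\}$, $M_\ell$ coincides with
$\sum_t(M_t-M_{t-1})\one{e_1+\cdots+e_t\le2^{i+1}a}$, whose second moment is at most $2^{i+1}a$.
It remains to sum $2^{i+1}a/(2^ia)^2$ over $i\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
{\em Step 1: the innovation law.} For a bounded deterministic function $\varphi$, write $G\varphi$ for its $G$-mean. Then
\[
U\cdot(\wh G-G)\varphi=\sum_{t=1}^\ell\one{X_{t-1}=0}\bigl(\varphi(Z_t)-G\varphi\bigr)
\]
is a sum of martingale differences. Its second moment is at most $\ell\,G(|\varphi|^2)$, and by Azuma's inequality its fourth
moment is at most $C\ell^2\|\varphi\|_\infty^4$.

Fix $L_0\in\nn$ with $G([0,L_0])\ge39/40$. Let $\cale$ be the event that $U\ge c_0\ell$, $S\le2\ell$, $\wh G(0)\ge G(0)/2$, and
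$|(\wh G-G)([0,L])|\le1/40$ for all $L\le L_0$. Lemma~\ref{zeros} and the above moment bounds give
$P(\cale^c)\le C/n$ and
\begin{equation}
\label{ghat}
\begin{gathered}
E\bigl[|(\wh G-G)\varphi|^2;\cale\bigr]\le\frac{C\|\varphi\|_\infty^2}n,\qquad
E\bigl[\|\wh G-G\|_{\ell^2}^2;\cale\bigr]\le\frac Cn,\\
\sup_tE\bigl[|\wh\gamma(t)-\gamma(t)|^4;\cale\bigr]\le\frac C{n^2}.
\end{gathered}
\end{equation}
Here $\wh\gamma$ is the characteristic function of $\wh G$, and the $\ell^2$ bound comes from summing over the indicators of points.

On $\cale$ we have $\wh L\le L_0$, and both $G$ and $\wh G$ satisfy \eqref{admiss} with $L=\wh L$ and $p=G(0)/2$.
It suffices to bound the risk on each of the finitely many non-empty events $\cale_L=\cale\cap\{\wh L=L\}$. Fix one of them.
Then $D$, $F$, and $H$ are deterministic, and $w_{Dk}(m)H^2\le1$.

{\em Step 2: the bias.} Let $k\le\min\{m,\sqrt n\}$. Let $b$ be the law of $\phi_1\circ m$, and let $\psi$ be its characteristic
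function. By \eqref{q} and \eqref{gprop}, applied to $\wh G$, we have
$\langle g^{\wh G}_{k,m},b*\wh G\rangle=c_k(\mu)$. So the bias of a transition from $m$ is
\[
\Delta_k(m):=\langle g^{\wh G}_{k,m},b*G\rangle-c_k(\mu)=\langle u^{\wh G}+v^{\wh G},\,b*(G-\wh G)\rangle.
\]
Using $1/\wh\gamma=1/\gamma+(\gamma-\wh\gamma)/(\gamma\wh\gamma)$, we get
\[
\Delta_k(m)=\langle u^{\wh G},b*(G-\wh G)\rangle+\langle v^G,b*(G-\wh G)\rangle
+\int_{-\eta}^\eta F\psi\,\frac{(\gamma-\wh\gamma)^2}{\gamma\wh\gamma}\,dt.
\]
The first term is at most $CH\|\wh G-G\|_{\ell^2}$ in absolute value. The second equals $(G-\wh G)\varphi$ for the
deterministic function $\varphi(z)=\sum_jb_jv^G(j+z)$, which is bounded by $CH$. The third is at most
$4\int|F|\,|\gamma-\wh\gamma|^2dt$ in absolute value. By \eqref{ghat}, Minkowski's inequality, and Lemma~\ref{split},
\begin{equation}
\label{bias}
E\bigl[\Delta_k(m)^2;\cale_L\bigr]\le CH^2\Bigl(\frac1n+\frac{k^2\log^2(2+m)}{n^2}\Bigr)\le\frac{CH^2\log^2(2+m)}n.
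\end{equation}

{\em Step 3: one moment.} Let $k\le\sqrt n$. Both $\wh G$ and $\cale_L$ are determined by the history up to time $S$.
Given this history, $X'$ is distributed as $X$. Write $e_t=w_{Dk}(X'_{t-1})$. Then
\[
N_k\bigl(\bar c_k-c_k(\mu)\bigr)=M_\ell+\sum_{t=1}^\ell e_t\Delta_k(X'_{t-1}),
\]
where $M$ is a martingale given the history up to $S$. On $\cale_L$ its conditional variances are at most
$Ce_t^2H^2\le Ce_t$, with $H$ evaluated at $m=X'_{t-1}$. The square of the last sum is at most
$N_k\sum_te_t\Delta_k(X'_{t-1})^2$. By \eqref{bias} and Lemma~\ref{zeros},
\[
E\Bigl[\sum_{t=1}^\ell e_t\Delta_k(X'_{t-1})^2;\,\cale_L\Bigr]\le C.
\]
Together with Lemma~\ref{peel}, this gives
\[
E\bigl[(\bar c_k-c_k(\mu))^2;\,N_k\ge a,\,\cale_L\bigr]\le C/a,\qquad a>0.
\]
Let $\lambda_k=\ell\Lambda^\rho(Dk)$ and take $a=\max\{k,\lambda_k/4\}$. If $\lambda_k>4k$, then
$P(N_k<a,\,\cale_L)\le C/\lambda_k$ by Lemma~\ref{occup}. Since $N_k$ is non-increasing in $k$, the events $\{k\le K\}$ and
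$\{N_k\ge k\}$ coincide. Since also $|\wh c_k-c_k(\mu)|\le\min\{2,|\bar c_k-c_k(\mu)|\}$, we obtain in all cases
\begin{equation}
\label{onek}
E\bigl[(\wh c_k-c_k(\mu))^2;\,k\le K,\,\cale_L\bigr]\le\frac C{k+\lambda_k},\qquad
P(k>K,\,\cale_L)\le\frac{Ck}{k+\lambda_k}.
\end{equation}

{\em Step 4: the Wasserstein distance.} By \cite[Theorem~1]{mmrs}, there is an absolute $C$ such that for all
$\mu,\mu'\in\calp$ and $K\ge0$,
\[
W(\mu,\mu')\le\frac C{K+1}+\Bigl(\sum_{k=1}^Kk^{-2}\bigl(c_k(\mu)-c_k(\mu')\bigr)^2\Bigr)^{1/2}.
\]
(The case $K=0$ is trivial.) The minimizing property of $\wh\nu_n$ now implies
\[
W(\wh\nu_n,\mu)^2\le C\sum_{k>K}k^{-3}+C\sum_{k\le K}k^{-2}\bigl(\wh c_k-c_k(\mu)\bigr)^2.
\]
The terms with $k>\sqrt n$ contribute at most $C/n$. By \eqref{onek} and \eqref{scale},
\[
E\bigl[W(\wh\nu_n,\mu)^2;\cale_L\bigr]\le\frac Cn+C\sum_{k\ge1}\frac1{k^2(k+\lambda_k)}\le C(r_n^\rho)^2.
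\]
Since $W\le1$ and $P(\cale^c)\le C/n$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{main}: a lower bound}
\label{proof-lower}

\begin{proposition}
\label{lower}
Let $\nu\in\calp$, $\veps\in(0,1)$, $x_0\in(0,1]$, and $\rho=(1-\veps)\nu+\frac\veps2(\delta_0+\delta_{x_0})$.
For every $G$ and every estimator $\widetilde\nu_n$ based on $(X_t,Z_t)_{1\le t\le n}$,
\[
\sup_{\mu\in\calv_\veps(\nu)}E_\mu\bigl[W(\widetilde\nu_n,\mu)\bigr]\ge c\,\veps x_0\,r_n^\rho,
\]
where $c>0$ is an absolute constant.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{lower}]
{\em Step 1: a family of laws.} In this proof $k$ runs over $1,4,16,\ldots$ Let
\[
D_k(u)=\Bigl(\frac{\sin(ku/2)}{k\sin(u/2)}\Bigr)^2,\qquad
S_{k,i}(\theta)=D_k\Bigl(\theta-\frac{2\pi i}k\Bigr)+D_k\Bigl(\theta+\frac{2\pi i}k\Bigr),\quad0\le i<k.
\]
The function $kD_k$ is the Fej\'er kernel. So the $S_{k,i}$ are non-negative cosine polynomials of degree less than $k$ and mean $2/k$.
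They satisfy $\sum_iS_{k,i}=2$ and $\max_iS_{k,i}\ge4/\pi^2$ everywhere. Put
\[
\Psi_{k,i}(\theta)=k^{-1}\sin(2k\theta)S_{k,i}(\theta).
\]
This is a sine polynomial with frequencies in $(k,3k)$, and these ranges are disjoint for different $k$.
Bernstein's inequality, Parseval's identity, and the bound $(\sum_iv_iS_{k,i})^2\le2\sum_iv_i^2S_{k,i}$ give
\begin{equation}
\label{frame}
\Bigl\|\sum_iv_i\Psi_{k,i}'\Bigr\|_\infty\le6\max_i|v_i|,\qquad
\frac1\pi\int_0^\pi\Bigl(\sum_iv_i\Psi_{k,i}'\Bigr)^2d\theta\le\frac{36}k\sum_iv_i^2.
\end{equation}

Let $\lambda_k=n\Lambda^\rho(k/2)$, and let $k_*$ be the first $k$ with $\lambda_k\le k$. Set
$A_k=\frac1{36}\sqrt{k/\lambda_k}$ for $k<k_*$ and $A_{k_*}=\frac1{36}$. Below $k_*$, the number $A_k$ at least doubles from
one level to the next, so $\sum_{k\le k_*}A_k\le1/12$. For a real vector $\sigma=(\sigma_{k,i})_{k\le k_*,\,i<k}$ put
\[
h_\sigma=\sum_{k,i}A_k\sigma_{k,i}\Psi_{k,i}'.
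\]
If all $|\sigma_{k,i}|\le1$, then $|h_\sigma|\le1/2$, and $(1+h_\sigma)/\pi$ is a probability density on $[0,\pi]$.
Let $\zeta_\sigma$ be the law of $x_0\sin^2(\theta/2)$ when $\theta$ has this density, and let
\[
\mu_\sigma=(1-\veps)\nu+\tfrac\veps2(\delta_0+\zeta_\sigma)\in\calv_\veps(\nu).
\]
Since $\mu_\sigma\preceq\rho$, we have $X_t\preceq X^\rho$ for all $t$ under each $\mu_\sigma$.

{\em Step 2: the Fisher information.} Fix a direction $v=(v_{k,i})$ and a state $m$. Let $b_\sigma$ be the law of
$Y=\sin^2(\theta/2)\circ m$. The law of the number of survivors $\phi_1\circ m$ is obtained from $b_\sigma$ by a Markov kernel
not depending on $\sigma$: one thins by $x_0$ and mixes with a fixed law. Such a kernel cannot increase the Fisher information,
and $Z_1$ carries none. Since $b_\sigma\ge b_0/2$, the information of one transition from $m$ in the direction $v$ is at most
\[
2\sum_j\frac{(\partial_vb_\sigma(j))^2}{b_0(j)}=2E\bigl[(E[h_v(\theta)|Y])^2\bigr],
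\]
where on the right $\theta$ is uniform on $[0,\pi]$.

We recall the diagonalization of the operator $\varphi\mapsto E[E[\varphi(\theta)|Y]\,|\,\theta]$ (cf. \cite{dks}).
The variable $x=\sin^2(\theta/2)$ has the beta law with parameters $(1/2,1/2)$, so
$E[x^j|Y]=\prod_{i=1}^j(Y+i-1/2)/(m+i)$. The operator is self-adjoint and, by this formula, does not increase the degree of a polynomial in $x$.
Its eigenfunctions are therefore the orthogonal polynomials $\cos j\theta$. Comparing leading coefficients, we find that the
eigenvalue is zero for $j>m$, and for $1\le j\le m$ it is
\[
\prod_{i=1}^j\frac{m-i+1}{m+i}=\prod_{i=1}^j\Bigl(1-\frac{2i-1}{m+i}\Bigr)\le e^{-j^2/(2m)}.
\]
For $j\ge k$ the eigenvalue is thus at most $w_{k/2}(m)$.

The score of the path is a sum of martingale differences. By \eqref{frame} and $X_t\preceq X^\rho$, the information
of the path in the direction $v$ is at most
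\begin{equation}
\label{fisher}
72\sum_{k\le k_*}\frac{\lambda_kA_k^2}k\sum_iv_{k,i}^2\le|v|^2.
\end{equation}

{\em Step 3: linear functionals.} Let the $\sigma_{k,i}$ be independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. This density has
Fisher information $\pi^2$. The sample space is countable, and the likelihood is a polynomial in $\sigma$ with a uniformly bounded
logarithmic derivative. So the van Trees inequality \cite{gl} applies in the direction $v$. By \eqref{fisher}, every statistic $T$ satisfies
\[
E\bigl[(T-\langle v,\sigma\rangle)^2\bigr]\ge\frac{|v|^4}{|v|^2+\pi^2|v|^2}=\frac{|v|^2}{1+\pi^2}.
\]
We pass to the absolute error by comparing two posterior draws, as in \cite[Section~2.3]{liu}. Let $\sigma'$ be a conditionally independent
copy of $\sigma$ given the data, and let $V=\langle v,\sigma-\sigma'\rangle$. Taking for $T$ the posterior mean gives
$E[V^2]\ge c|v|^2$. Also $E[V^4]\le16E[\langle v,\sigma\rangle^4]\le48|v|^4$. By H\"older's inequality, every statistic $T$ satisfies
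\begin{equation}
\label{l1}
E|T-\langle v,\sigma\rangle|\ge\tfrac12E|V|\ge\tfrac12\,E[V^2]^{3/2}\,E[V^4]^{-1/2}\ge c|v|.
\end{equation}

{\em Step 4: integration.} The distribution function of $\mu_\sigma$ at the point $x_0\sin^2(\theta/2)$ is the sum of a term free of $\sigma$ and
$\frac\veps{2\pi}\langle v(\theta),\sigma\rangle$, where $v_{k,i}(\theta)=A_k\Psi_{k,i}(\theta)$. By \eqref{l1}, the Bayes risk is at least
$c\veps x_0\int_0^\pi|v(\theta)|\sin\theta\,d\theta$. We have
$|v(\theta)|^2\ge c\sum_kA_k^2k^{-2}\sin^2(2k\theta)$ and $\int_0^\pi|\sin2k\theta|\sin\theta\,d\theta\ge\pi/4$.
Minkowski's inequality therefore gives
\[
\Bigl(\int_0^\pi|v(\theta)|\sin\theta\,d\theta\Bigr)^2\ge c\sum_{k\le k_*}\frac{A_k^2}{k^2}
\ge c\sum_{k=1,4,16,\ldots}\frac1{k(k+\lambda_k)}.
\]
In the last sum, the terms with $k\ge k_*$ add up to at most $2k_*^{-2}$, which justifies including them.
Finally, the intervals $(k/8,k/2]$ cover $\nn$, and $n\Lambda^\rho(j)\ge\lambda_k$ for $j\le k/2$. So the integers of
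$(k/8,k/2]$ contribute at most $C/(k(k+\lambda_k))$ to the series $(r_n^\rho)^2$. This proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{main}: matching the bounds}

The two propositions involve different laws $\rho$. The next lemma compares them for an arbitrary $G$.

\begin{lemma}
\label{compare}
Let $\rho_1,\rho_2\in\calp_0$. Suppose that, for some $d\in\nn$, the product of $d$ independent variables with law $\rho_1$ is
stochastically smaller than $\rho_2$. Then $r_n^{\rho_2}\le d^{3/2}r_n^{\rho_1}$. Such a $d$ exists if
$\rho_1([x,1])\le C\rho_2([x,1])$ for all $x\in(0,1]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{compare}]
Write $X^{\rho_1}=\sum_{i=0}^{d-1}V_i$ with $V_i=\sum_{s\ge0}\xi_{i+ds}$. Discarding the factors $\phi_1,\ldots,\phi_i$ and
grouping the others in blocks of length $d$, we see that $V_i\preceq X^{\rho_2}$. Also
\[
w_{dk}(X^{\rho_1})\le\sum_iw_{dk}(dV_i)\le\sum_iw_k(V_i).
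\]
Hence $\Lambda^{\rho_1}(dk)\le d\Lambda^{\rho_2}(k)$, and \eqref{scale} gives the first claim. For the second, note that the product is at
least $x>0$ with probability at most $\rho_1([x,1])(1-\rho_1(\{0\}))^{d-1}$.
\end{proof}

Let $\rho_0=(\delta_0+\nu)/2$. A variable with law $\rho_0$ is the product of a variable with law $\nu$ and a fair $\{0,1\}$-valued coin.
Let $\tau$ be the index of the first zero coin. Then \eqref{ages} shows that $X^{\rho_0}$ has the law of $X_\tau$ under the coefficient law $\nu$.
Thus $r_n(\nu)=r_n^{\rho_0}$.

Since $\nu\ne\delta_0$, there is $x_0>0$ with $\nu([x_0,1])>0$. Put
\[
\rho_-=(1-\veps)\nu+\veps\delta_0,\qquad\rho_+=(1-\veps)\nu+\tfrac\veps2(\delta_0+\delta_{x_0}).
\]
The masses which $\rho_-$, $\rho_0$, and $\rho_+$ give to $[x,1]$ are comparable, uniformly in $x\in(0,1]$. By Lemma~\ref{compare},
$r_n^{\rho_-}$, $r_n(\nu)$, and $r_n^{\rho_+}$ are comparable, uniformly in $n$. Every $\mu\in\calv_\veps(\nu)$ satisfies $\mu\succeq\rho_-$.
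Since $\nu\ne\delta_1$, the means of these laws are bounded away from one. Parts (a) and (b) now follow from
Propositions~\ref{upper} and~\ref{lower}.

The lower bound in (c) follows from (b), because $\calw_\veps\supset\calv_{1-2\veps}(\delta_{1/2})$. For the upper bound, every $\mu\in\calw_\veps$
satisfies $\mu([\veps/2,1])\ge\veps/2$, that is,
\[
\mu\succeq\rho:=(1-\tfrac\veps2)\delta_0+\tfrac\veps2\delta_{\veps/2}.
\]
If $2^{-d}\le\veps/2$, the product of $d$ independent variables with law $(\delta_0+\delta_{1/2})/2$ is stochastically smaller than $\rho$.
So $r_n^\rho\le Cr_n(\delta_{1/2})$, and Proposition~\ref{upper} finishes the proof of Theorem~\ref{main}.\qed

\subsection{Proof of Theorem~\ref{depend}}

We use the tail theorem of \cite[Section~2]{rz}. It states that if the coefficients and innovations are independent, $\nu\ne\delta_1$, and
$h(x)P(Z_1>x)\to1$ with $h$ regularly varying of index $\alpha>0$, then the stationary variable $X_\infty$ satisfies
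$h(x)P(X_\infty>x)\to(1-E[\phi_1^\alpha])^{-1}$. By \eqref{ages}, $X_t\preceq X_\infty$, and $X_\infty$ is stochastically monotone in $G$.
Hence, in the independent model with $\nu\ne\delta_1$,
\begin{equation}
\label{rz}
P(Z_1>x)=O(1/h(x))\quad\Longrightarrow\quad\sup_tP(X_t>x)=O(1/h(x)).
\end{equation}

\paragraph{The lower bound.}
The class $\calq_\veps$ contains the product laws $\mu\otimes G$ with $\mu\in\calw_\veps$. For $\alpha\ge1$ the lower bound thus follows from
Theorem~\ref{main}(c) and Corollary~\ref{rates}(a). It remains to prove the bound $cn^{-1/3-3s}$ for every $s>0$ and large $n$.

Let $M=\lceil n^{1/(3\alpha)}\rceil$ and $k=\lceil n^s\rceil$. Let $f(x)=P_k(4x-1)\one{x\le1/2}$ on $[0,1]$, where $P_k$ is the Legendre
polynomial with $P_k(1)=1$. Then $|f|\le1$, and $f$ is orthogonal to the polynomials of degree less than $k$. Fix a non-zero smooth function
$\omega:\rr\to[0,1]$ supported on $[1,2]$, and define
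\[
Q_0(dx,z)=G(z)\,dx,\qquad Q_1(dx,z)=\bigl(G(z)+c_1M^{-1-\alpha}f(x)\omega(z/M)\bigr)dx.
\]
Choose $c_1>0$ so small that the added term is at most $G(z)/2$ in absolute value. Both laws have second marginal $G$, and both first
marginals have mean $1/2$. So $Q_0,Q_1\in\calq_\veps$.

The density of $\nu_{Q_1}$ is $1+a_Mf$ with $a_M\asymp M^{-\alpha}$. The function
$x\mapsto P_k(4\min\{x,1/2\}-1)$ has Lipschitz constant at most $4k^2$, and $\int f^2\asymp1/k$. Testing against this function gives
\begin{equation}
\label{separ}
W(\nu_{Q_0},\nu_{Q_1})\ge cM^{-\alpha}k^{-3}\ge cn^{-1/3-3s}.
\end{equation}

Let $p_0,p_1$ be the two transition kernels. Their difference is
\[
\Delta(m,y)=c_1M^{-1-\alpha}\int_0^{1/2}f(x)\,E\Bigl[\omega\Bigl(\frac{y-x\circ m}M\Bigr)\Bigr]dx,
\]
and $|\Delta|\le p_0/2\le p_1$. We estimate $I(m)=\sum_y\Delta(m,y)^2/p_1(m,y)$, noting that each term is at most $|\Delta(m,y)|$.

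Suppose $m\le10M$, and fix an integer $r\ge1/s$. By Jackson's theorem, the function $j\mapsto\omega((y-j)/M)$ is within $C_rk^{-r}$ of a
polynomial of degree less than $k$ on $[0,10M]$, uniformly in $y$. The mean of this polynomial at $x\circ m$ is a polynomial in $x$ of
degree less than $k$, so it contributes nothing to $\Delta$. Thus $|\Delta(m,y)|\le C_rk^{-r}/M$. Since $\Delta(m,y)=0$ for $y>12M$, we get $I(m)\le C/n$.

Suppose $m>10M$. Under $Q_0$ the number of survivors is uniform on $\{0,\ldots,m\}$. For $y\le m$ we therefore have
$p_0(m,y)\ge G(0)/(m+1)$ and $|\Delta(m,y)|\le CM^{-\alpha}/(m+1)$. These $y$ contribute at most $CM^{-2\alpha}$ to $I(m)$.
For $y>m$, only the values $x\circ m>0.8m$ enter $\Delta$. These $y$ contribute at most
$CP(\frac12\circ m>0.8m)\le Ce^{-cM}\le C/n$.

By the chain rule and \eqref{rz}, the Kullback--Leibler divergence of the law of the path under $Q_0$ from its law under $Q_1$ is at most
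\[
\sum_{t=0}^{n-1}E_{Q_0}[I(X_t)]\le C+CnM^{-2\alpha}M^{-\alpha}\le C.
\]
The two-point method \cite[Chapter~2]{tsyb} bounds the minimax risk from below by $\frac14e^{-C}W(\nu_{Q_0},\nu_{Q_1})$, and
\eqref{separ} gives the claim.

\paragraph{The upper bound.}
We use a multilevel estimator based on the ratios $X_t/X_{t-1}$; see \cite{liu} for a multilevel scheme with independent records.
Fix $s\in(0,\min\{1,\alpha\})$, and let $K$ be a power of two. Let $\Phi$ be the standard normal distribution function, and put
\[
\Xi_1=\Phi,\qquad\Xi_k(x)=\Phi(kx)-\Phi(kx/2),\quad k=2,4,\ldots,K.
\]
Let $F_k(x)=E[\Xi_k(x-\phi_1)]$. Then $\sum_kF_k(x)=E[\Phi(K(x-\phi_1))]$ is within $1/K$ of the distribution function of $\nu_Q$ in $L^1[0,1]$.
We have $|\Xi_k|\le1$ and
\[
\sup_y\int_0^1|\Xi_k(x-y)|\,dx\le C/k,\qquad\|\Xi_k'\|_1\le2,\qquad\|\Xi_k''\|_1\le Ck.
\]
Put $m_k=kK+k(K/k)^{1/s}$. Let $N_k$ be the number of $t\in[1,n]$ with $X_{t-1}\ge m_k$. Let $\wh F_k(x)$ be the average of
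$\Xi_k(x-X_t/X_{t-1})$ over these $t$, or zero if $N_k=0$.

Given $X_{t-1}=m$, we have $X_t/m=\phi_t+\zeta+Z_t/m$, where $E[\zeta|\phi_t,Z_t]=0$ and $E[\zeta^2]\le1/m$. We first remove $Z_t/m$ and
then apply Taylor's formula in $\zeta$. For $m\ge m_k$, the bias of one term in $L^1[0,1]$ is thus at most
\[
CE\Bigl[\min\Bigl\{\frac1k,\frac{Z_1}m\Bigr\}\Bigr]+\frac{Ck}m\le\frac Ck\Bigl(\frac km\Bigr)^sE[Z_1^s]+\frac{Ck}m\le\frac CK.
\]
Since $X_t\ge Z_t$, the count $N_k$ dominates a binomial variable with mean $\lambda_k=(n-1)P(Z_1\ge m_k)\asymp nm_k^{-\alpha}$.
On $\{N_k\ge\lambda_k/2\}$, Lemma~\ref{peel} in the space $L^2[0,1]$ bounds the expected norm of the martingale part of $\wh F_k$ by $C(k\lambda_k)^{-1/2}$.
The complementary event has probability at most $\min\{1,4/\lambda_k\}$, and $\|\wh F_k-F_k\|_1\le C/k$ always. Hence
\[
E\|\wh F_k-F_k\|_1\le\frac CK+C\Bigl(\frac{m_k^\alpha}{kn}\Bigr)^{1/2}.
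\]

Now $m_k^\alpha/k\le Ck^{\alpha-1}\bigl(K^\alpha+(K/k)^{\alpha/s}\bigr)$. Each of the two terms is largest at $k=1$ or at $k=K$.
So $m_k^\alpha/k\le CK^p$ with $p=\max\{\alpha/s,2\alpha-1\}$. Choose $K\asymp n^{1/(p+2)}$, and take for the estimator a law in $\calp$ whose
distribution function is nearest to $\sum_k\wh F_k$ in $L^1[0,1]$. This projection at most doubles the error, so the risk is at most
$Cn^{-1/(p+2)}\log n$, uniformly in $Q\in\calq_\veps$. As $s\uparrow\min\{1,\alpha\}$, we have $p+2\to\max\{3,2\alpha+1\}$.
This proves Theorem~\ref{depend}.\qed

\section*{Appendix: Proof of two auxiliary statements}

\subsection*{Proof of Lemma~\ref{bern}}

The numbers $q(0),\ldots,q(m)$ are the Bernstein coefficients of a Chebyshev polynomial. They were estimated in \cite{vkvk}.
For $k\le m/2$, the bound $4e^{2k^2/m}$ is quoted in \cite[Section~3.1]{liu}, where it is attributed to Zhang et al. (2026).
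We give a short proof of a bound of this form for all $k\le m$.

We have the identity of homogeneous polynomials
\[
\sum_{j=0}^mq(j)\binom mju^jv^{m-j}=\tfrac12(u+v)^{m-k}\bigl[(\sqrt v+i\sqrt u)^{2k}+(\sqrt v-i\sqrt u)^{2k}\bigr],
\]
since both sides equal $\cos k\theta$ at $u=\sin^2(\theta/2)$, $v=\cos^2(\theta/2)$. Clearly $|q(0)|=|q(m)|=1$.
For $0<j<m$, put $x=j/m$, $u=xe^{it}$, $v=1-x$, and $s=2\sqrt{x(1-x)}\,|\sin(t/2)|\le1$. The two numbers $|\sqrt v\pm i\sqrt u|^2$ are
$1+s$ and $1-s$, and $|u+v|^2=1-s^2$. Since $\log(1+s)\le s-s^2/4$ on $[0,1]$, the right-hand side has modulus at most
\[
(1-s^2)^{(m-k)/2}(1+s)^k\le e^{ks-ms^2/4}\le e^{2k^2/m}e^{-ms^2/8}.
\]
Taking the $j$-th Fourier coefficient, we obtain
\[
|q(j)|\,P(x\circ m=j)\le\frac{e^{2k^2/m}}{2\pi}\int_{-\pi}^\pi e^{-mx(1-x)\sin^2(t/2)/2}\,dt\le\frac{Ce^{2k^2/m}}{\sqrt{mx(1-x)}}.
\]
By Stirling's formula, $P(x\circ m=j)\ge c/\sqrt{mx(1-x)}$. So $|q(j)|\le Ce^{2k^2/m}$.

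It remains to apply the theorem of Coppersmith and Rivlin \cite{cr}: there are absolute constants $a,b$ such that a real polynomial of degree $k\le m$ which is
bounded by one in absolute value at $0,1,\ldots,m$ is bounded by $ae^{bk^2/m}$ on $[0,m]$.\qed

\subsection*{Proof of Corollary~\ref{rates}}

{\bf (a)} By \eqref{rz} and $X_\tau\ge Z_\tau$, we have $P(X_\tau>x)\asymp1/h(x)$. If $V$ is an independent standard exponential variable, then
\[
e^{-1}P(X_\tau\ge k^2)\le\Lambda(k)\le P(VX_\tau>k^2),\qquad k\ge1.
\]
Potter's bounds \cite{bgt} give $\Lambda(k)\asymp1/h(k^2)$. Let $K_nh(K_n^2)\sim n$. The $k$-th term of the series in \eqref{rate} is of order
$\min\{h(k^2)/(nk^2),k^{-3}\}$. If $\alpha<1/2$, then $\sum_kh(k^2)/k^2<\infty$, and so $r_n^2\asymp1/n$. In general,
\[
r_n^2\asymp\frac1n\sum_{k\le K_n}\frac{h(k^2)}{k^2}+\frac1{K_n^2}.
\]
For $\alpha>1/2$, Karamata's theorem shows that the first term is of order $h(K_n^2)/(nK_n)\sim K_n^{-2}$. For $h(t)=\sqrt t$, it is of order
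$n^{-1}\log n$, while $K_n^2\sim n$.

In the remaining cases we use the following observation. Suppose $-\log\Lambda(k)\asymp\psi(k)$, where $\psi$ is regularly varying with a positive index,
and let $\psi(K_n)\sim\log n$. Then $\Lambda(cK_n)\ge n^{-1/2}$ and $\Lambda(CK_n)\le1/n$ for suitable $c,C$ and large $n$. Hence
$cK_n^{-2}\le r_n^2\le Cn^{-1/2}+CK_n^{-2}$. Since $K_n$ is bounded by a power of $\log n$, we get $r_n\asymp1/K_n$.

{\bf (b)} We have $Z_\tau^s\le X_\tau^s\le\sum_{t\le\tau}Z_t^s$, and $E[e^{cZ_1^s}]<2$ for small $c$. So $-\log P(X_\tau\ge m)\asymp m^s$.
For $m=k^{2/(1+s)}\ge k$,
\[
e^{-k^2/m}P(X_\tau\ge m)\le\Lambda(k)\le e^{-k^2/m}+P(X_\tau\ge m).
\]
Thus we can take $\psi(k)=k^{2s/(1+s)}$.

{\bf (c)} Here and in (d) we use $e^{-k}P(X_\tau\ge k)\le\Lambda(k)\le P(X_\tau\ge k)$. Let $\lambda=E[Z_1]$. By \eqref{ages}, $X_\tau$ is mixed Poisson with
mean $\lambda R$, where $R=\sum_{j=0}^{\tau-1}\phi_1\cdots\phi_j\ge1$. If $1$ is not in the support of $\nu$, then $R$ is bounded, and we can take $\psi(k)=k\log k$.

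Suppose $\nu([1-u,1])\asymp u^b$. Then $E[\phi_1^k]\le Ck^{-b}$, so for large $k$ the $L^k$ norms satisfy
$\|R\|_k\le(1-\|\phi_1\|_k)^{-1}\le Ck/\log k$. Hence
\[
P(X_\tau\ge k)\le\lambda^kE[R^k]/k!\le(C/\log k)^k.
\]
Conversely, let $J=\lfloor k/\log k\rfloor$. With probability at least $(cJ^{-b})^J\ge e^{-Ck}$, we have $\tau>J$ and
$\phi_1,\ldots,\phi_J\ge1-1/J$. On this event $R\ge J/4$. So
\[
P(X_\tau\ge k)\ge e^{-Ck}\bigl(\lambda J/(4k)\bigr)^k\ge(c/\log k)^k.
\]
Thus we can take $\psi(k)=k\log\log k$.

{\bf (d)} Let $Z_1\le L$ and $\phi_1\le x_1<1$ almost surely. By \eqref{ages}, for $s\ge1$,
\[
E[e^{sX_\tau}]\le\prod_{j\ge0}(1+e^sx_1^j)^L\le e^{Cs^2}.
\]
So $P(X_\tau\ge k)\le e^{-ck^2}$ for large $k$. Conversely, take $x_0>0$ with $\nu([x_0,1])>0$. In \eqref{ages}, require that $\tau\ge k$, that
$\phi_1,\ldots,\phi_k\ge x_0$, and that $\xi_j\ge1$ for every $j<k$. This gives $P(X_\tau\ge k)\ge c^kx_0^{k^2}$.
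Thus we can take $\psi(k)=k^2$.\qed

\end{document}
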